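# Path-Optimal Batch Size Adaptation for Variance Reduced Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Adapting the batch size to history gradients lets a variance reduced algorithm save samples on an easy optimization path. However, at the parameters that give the optimal worst-case rate, the existing guarantee can improve on that rate by only a constant factor. In this paper, we determine how many samples a given path requires. We introduce the packing complexity of a path, and propose an algorithm, AbaTREE, whose total cost is bounded by the packing complexity of its own path up to logarithmic factors. We further prove that, on every descent path, no method can estimate the gradients at a lower order of cost. In the usual normalization, our bound improves $\mathcal O(\epsilon^{-3/2})$ to $\tilde{\mathcal O}(\epsilon^{-1})$ on paths of bounded quadratic variation, and it lowers the exponent for every objective with a bounded sublevel set in fixed dimension. It also gives the minimax complexity, up to logarithmic factors, of a nonconvex class defined by an error bound.

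## 1 Introduction

Variance reduced algorithms such as SVRG (Johnson & Zhang, 2013), SARAH (Nguyen et al., 2017), SPIDER (Fang et al., 2018) and PAGE (Li et al., 2021) are standard tools for minimizing an average $f$ of $n$ smooth nonconvex functions. Let $L$ be the smoothness constant, $\sigma^2$ the gradient variance and $\Delta$ the initial gap, and let $N_\epsilon=n\wedge(1\vee\sigma^2/\epsilon)$. SPIDER and PAGE reach $\mathbb E\|\nabla f(x)\|^2\le\epsilon$ with

$$\mathcal O\big(N_\epsilon+\sqrt{N_\epsilon}\,L\Delta/\epsilon\big)\tag{1}$$

component gradients in expectation. This rate is optimal in the worst case, both for stochastic oracles (Arjevani et al., 2023) and for finite sums of individually smooth functions (Peng et al., 2026). Any further gain must therefore depend on the instance.

Ji et al. (2020) sought such a gain by choosing the batch size of epoch $s$ from the mean squared norm $\beta_s$ of the gradient estimates in the previous epoch. Their main results bound the cost of AbaSVRG and AbaSPIDER by

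$$\sum_s\min\{c_\beta\sigma^2/\beta_s,\ c_\epsilon\sigma^2/\epsilon,\ n\}+KB,\tag{2}$$

where $K$ counts iterations and $B$ is the mini-batch size. Only the first term responds to the path. With the parameters for which AbaSPIDER attains (1), the term $KB$ is already of order $\sqrt{N_\epsilon}L\Delta/\epsilon$. Later estimators charge each step according to its length (Arjevani et al., 2020; Zhou, 2026), and thus do not distinguish a straight path from a winding path of the same length.

We show that the shape of the path can change the cost by a factor as large as $\sqrt{N_\epsilon}$, and we identify the quantity that governs it.

### 1.1 Our Contributions

**New path-dependent guarantee.** Place disjoint balls around some of the iterates. Charge each ball the number of samples needed to carry a gradient estimate across it with constant relative accuracy. The largest possible total charge is the *packing complexity* $\mathcal C(X)$ of the path $X$. We show that AbaTREE costs $\tilde{\mathcal O}(\mathcal C(X))$ (Theorem 1). It uses history gradients, involves no backtracking, and needs only mean-squared smoothness. A simple safeguard retains (1) without logarithmic factors.

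**Matching lower bound on every path.** For every smooth objective and every descent path $X$, some small perturbation of the objective requires $\Omega(\mathcal C(X))$ samples for gradient estimation along $X$, even if $X$ is known in advance (Theorem 2).

**Improved complexity for classes of objectives.** The table lists consequences for $n\ge1/\epsilon$, with all parameters other than $\epsilon$ and $n$ fixed. The last line includes a lower bound against all randomized algorithms.

| Setting | Bound for AbaSPIDER, PAGE | This paper |
|---|---|---|
| General (Corollary 1) | $\mathcal O(\epsilon^{-3/2})$ | $\mathcal O(\epsilon^{-3/2})$ |
| Bounded quadratic variation (Corollary 2) | $\mathcal O(\epsilon^{-3/2})$ | $\tilde{\mathcal O}(\epsilon^{-1})$ |
| Bounded sublevel set in $\mathbb R^d$, $d\ge2$ (Corollary 2) | $\mathcal O(\epsilon^{-3/2})$ | $\tilde{\mathcal O}(\epsilon^{-3/2+1/(2d-2)})$ |
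| Error bound, any dimension (Theorem 3) | $\mathcal O(\epsilon^{-3/2})$ | $\tilde\Theta(\epsilon^{-1})$ |

### 1.2 Related Work

**Adaptive batch sizes.** De et al. (2017) tie the batch size to the current gradient norm. The use of history gradients for this purpose in variance reduced methods is due to Ji et al. (2020), and we keep it. Horváth et al. (2020) and Fatkhullin et al. (2022) use growing batches to obtain faster rates under Łojasiewicz-type conditions. The path-dependent estimators closest to ours are those of Arjevani et al. (2020), PathVR (Zhou, 2026), and the dynamic estimator of Gokhale et al. (2026). Their costs scale with path length, which corresponds to $p=1$ in Corollary 2.

**Multilevel estimators.** Combining corrections at several scales goes back to multilevel Monte Carlo for parametric integration (Heinrich & Sindambiwe, 1999). In optimization it appears in SNVRG (Zhou et al., 2018) and in tree-based private SPIDER (Arora et al., 2023), where reference points follow a fixed time schedule. We instead let them form nets of the visited points, as in Dudley's chaining and in navigating nets (Krauthgamer & Lee, 2004). Our robust mean is that of Nemirovski & Yudin (1983); see also Hsu & Sabato (2016).

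**Lower bounds.** Theorem 2 uses the classical method of disjoint bumps with hidden signs. Theorem 3 uses the rotated chains of Carmon et al. (2020) and the gated hiding of Arjevani et al. (2023), with a chain redesigned to satisfy an error bound. Sign vectors with an exact bias, and the counting of short stages, also appear in Peng et al. (2026).

**Notations.** We write $a\wedge b=\min\{a,b\}$ and $a\vee b=\max\{a,b\}$. The open Euclidean ball is $\mathbb B(y,r)$, and $I_{(A)}$ is the indicator of $A$. The symbol $\tilde{\mathcal O}$ hides logarithmic factors.

## 2 Multiscale Batch Size Adaptation for Nonconvex Optimization

We study the problem

$$\min_{x\in\mathbb R^d}f(x):=\frac1n\sum_{i=1}^nf_i(x).\tag{P}$$

### 2.1 Proposed Algorithm

The idea is easiest to see when $L$, the step length and the required gradient accuracy all equal one. Carrying a gradient estimate across a distance $r$ then takes about $r^2$ samples. A straight path of $T$ steps needs $T/r$ reference points at spacing $r$, so this scale costs $Tr$. A path with orthogonal steps needs only $T/r^2$ of them, and every scale costs $T$. AbaTREE therefore keeps reference points at all dyadic scales, and adds one only when the iterate is far from those it already has.

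For an accuracy $\gamma>0$, define

$$N(\gamma)=n\wedge(1\vee\sigma^2/\gamma^2),\qquad k_\gamma=\lceil\log_4N(\gamma)\rceil.$$

Thus $N_\epsilon=N(\sqrt\epsilon)$. For $0\le k\le k_\gamma$, a table $\mathcal T_{\gamma,k}$ stores pairs $(y,g)$, where $g$ estimates $\nabla f(y)$. Its radius and batch size are

$$r_{\gamma,k}=2^{k-1}\gamma/L,\qquad B_{\gamma,k}=576(k_\gamma+1)^24^k.$$

The routine $\mathrm{Mean}_B(w_i)$ estimates $\frac1n\sum_iw_i$. On its $j$-th use during the run, it forms $q_j=\lceil\log_2(16j^2/\delta)\rceil$ independent averages, each over $B$ fresh uniform indices. Around each average it takes the smallest closed ball containing more than half of the averages. It returns the center of the smallest of these balls.

**Algorithm 1: AbaTREE**

Input: $x_0,L,\sigma,\epsilon$, relative accuracy $\theta\in(0,1/8]$, failure probability $\delta\in(0,1/4]$.

Set $\gamma_0=\theta\sqrt\epsilon$ and start with empty tables. For $t=0,1,\dots$:

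1. Set $(y,v_t)=\mathrm{Lookup}(x_t,\gamma_t,0)$.
2. If $\gamma_t=\gamma_0$ and $\|v_t\|\le\frac34\sqrt\epsilon$, set $T=t$ and output $x_T$.
3. Set $x_{t+1}=x_t-v_t/(4L)$.
4. Let $\gamma_{t+1}$ be the largest of $\gamma_0,2\gamma_0,4\gamma_0,\dots$ that does not exceed $\theta(\frac12\|v_t\|\vee\sqrt\epsilon)$.

**Algorithm 2: $\mathrm{Lookup}(x,\gamma,k)$**

1. If $\mathcal T_{\gamma,k}$ contains a pair $(y,g)$ with $\|x-y\|\le r_{\gamma,k}$, return that pair.
2. If $k<k_\gamma$, set $(y,g')=\mathrm{Lookup}(x,\gamma,k+1)$ and $g=g'+\mathrm{Mean}_{B_{\gamma,k}}(\nabla f_i(x)-\nabla f_i(y))$.
3. If $k=k_\gamma$, set $g=\nabla f(x)$ when $N(\gamma)=n$, and $g=\mathrm{Mean}_{B_{\gamma,k}}(\nabla f_i(x))$ otherwise.
4. Add $(x,g)$ to $\mathcal T_{\gamma,k}$ and return it.

### 2.2 Assumptions and Definitions

**Assumption 1.** For all $x,y\in\mathbb R^d$:

1. $\frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(y)\|^2\le L^2\|x-y\|^2$.
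2. $f(x_0)-\inf f\le\Delta$.
3. $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\sigma^2$, where $\sigma=\infty$ is allowed.

Item 1 is weaker than the smoothness of each component assumed by Ji et al. (2020). We take $\epsilon\le L\Delta$ throughout. An output $x$ is *$\epsilon$-accurate* if $\mathbb E\|\nabla f(x)\|^2\le\epsilon$. One stochastic first-order oracle (SFO) call evaluates one component gradient. In the lower bounds, the algorithm may choose the index and also receives the function value.

Let $\tau(x)=\|\nabla f(x)\|\vee\sqrt\epsilon$ and $\tau_t=\tau(x_t)$.

**Definition 1.** A sequence $X=(x_0,\dots,x_T)$ is a *descent path* if, for every $t<T$, we have $x_{t+1}=x_t-v_t/(4L)$ with $\|v_t-\nabla f(x_t)\|\le\tau_t/8$ and $\|v_t\|>\frac34\sqrt\epsilon$.

**Definition 2.** A *packing* of $X$ is a family of disjoint balls $\mathbb B(y_j,r_j)$ with centers in $X$. The *packing complexity* of $X$ is

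$$\mathcal C(X)=\max_{\text{packings}}\ \sum_j\min\Big\{\frac{L^2r_j^2}{\tau(y_j)^2},\ N(\tau(y_j))\Big\}.$$

We call the $j$-th summand the *weight* of the $j$-th ball.

### 2.3 Convergence Analysis for AbaTREE

We treat $\theta$ as a numerical constant and write $\Lambda=\log\big((N_\epsilon+L\Delta/\epsilon)/\delta\big)$.

**Theorem 1.** *Under Assumption 1, the following hold with probability at least $1-\delta$.*

1. *AbaTREE stops at some $T\le11L\Delta/\epsilon$, and $\|\nabla f(x_T)\|^2\le\epsilon$.*
2. *Its iterates form a descent path $X$, and $\|v_t-\nabla f(x_t)\|\le\theta\tau_t$ for all $t\le T$.*
3. *It makes $\mathcal O(\Lambda^4\,\mathcal C(X))$ SFO calls.*

*Moreover, $\mathbb E\big[\|\nabla f(x_T)\|^2I_{(T<\infty)}\big]\le4\epsilon/5$.*

In contrast to (2), the whole cost now adapts to the path. The logarithmic factors need not be paid in the worst case.

**Corollary 1.** *Let $\mathcal A$ be any method that returns an $(\epsilon/5)$-accurate solution. Alternate its SFO calls with those of AbaTREE, abandon AbaTREE after iteration $11L\Delta/\epsilon$, and return the first output. This output is $\epsilon$-accurate. The cost is at most twice that of $\mathcal A$, and with probability at least $1-\delta$ it is also $\mathcal O(\Lambda^4\mathcal C(X))$, where $X$ is the path of the uninterrupted run of AbaTREE.*

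Taking $\mathcal A$ to be PAGE retains (1), and taking it to be AbaSPIDER retains (2) at accuracy $\epsilon/5$.

We next bound $\mathcal C(X)$ in familiar terms. The $p$-variation $V_p$ of $X$ is defined by $V_p^p=\max\sum_j\|x_{t_{j+1}}-x_{t_j}\|^p$, where the maximum is over increasing sequences of times. Thus $V_1$ is the length and $V_2^2$ is the quadratic variation.

**Corollary 2.** *Under Assumption 1, every descent path satisfies the following.*

*(a) For every $p\in[1,2]$,*

$$\mathcal C(X)\le N_\epsilon+N_\epsilon^{1-p/2}\big(LV_p/\sqrt\epsilon\big)^p.$$

*In particular, $\mathcal C(X)\le N_\epsilon+\min\{4\sqrt{N_\epsilon}L\Delta,\ L^2V_2^2\}/\epsilon$.*

*(b) If $d\ge2$ and $\{x:f(x)\le f(x_0)\}$ has diameter at most $D$, then*

$$\mathcal C(X)\le N_\epsilon+\frac{L^2}{\epsilon}\Big(\frac{4\Delta}{\sqrt\epsilon}\Big)^{\frac{d-2}{d-1}}(2D)^{\frac d{d-1}}.$$

We make two remarks on Corollary 2. First, one run attains all of these bounds up to the factor $\Lambda^4$, without knowing $p$, $V_p$, $D$ or $\Delta$. Second, the cost bound from part (a) remains valid if each table keeps only its latest pair. That version stores $\mathcal O(\Lambda^2)$ vectors (see Appendix A.4).

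### 2.4 Optimality on Every Path

The next theorem shows that neither another batch size rule nor another estimator can improve on $\mathcal C(X)$.

**Theorem 2.** *Let $\theta=1/1600$, and fix $n,\sigma,L,\epsilon$. Let $f$ be any function with $(L/2)$-Lipschitz gradient, and let $X$ be any descent path of $f$. There is a random finite sum $\tilde f=\frac1n\sum_i\tilde f_i$ with the following properties, where $\tilde\tau=\|\nabla\tilde f\|\vee\sqrt\epsilon$.*

1. *Every $\nabla\tilde f_i$ is $L$-Lipschitz, and the gradient variance is at most $\sigma^2$ everywhere.*
2. *$\|\nabla\tilde f(x)-\nabla f(x)\|\le4\theta\tau(x)$ for all $x\in X$.*
3. *Suppose an algorithm, which may know $f$ and $X$, returns vectors $v(x)$ with $\mathbb P\big(\|v(x)-\nabla\tilde f(x)\|\le\theta\tilde\tau(x)\big)\ge3/4$ for each $x\in X$. Then it makes at least $\mathcal C(X)/8000$ SFO calls in expectation.*

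By item 2, the packing complexities of $X$ under $f$ and $\tilde f$ differ by less than one percent. AbaTREE delivers the accuracy in item 3 without seeing its path in advance. Note that Theorem 2 concerns gradient estimation along a given path. It does not exclude a method that finds a cheaper path.

The estimators behind (2) fall short of this limit under their standard variance bounds. Split a descent path into epochs in any way. For an epoch that starts at $t_0$ with batch size $N_s$, and uses mini-batch sizes $B_t\ge1$ afterwards, these bounds at time $t$ are $\sigma^2I_{(N_s<n)}/N_s$ plus

$$\frac{L^2\|x_t-x_{t_0}\|^2}{B_t}\quad\text{(SVRG)},\qquad\sum_{u=t_0+1}^t\frac{L^2\|x_u-x_{u-1}\|^2}{B_u}\quad\text{(SPIDER, PAGE)}.$$

**Proposition 1.** *For either estimator, suppose the epochs and batch sizes keep the variance bound at most $\tau_t^2$ for all $t$. Then, for every $\gamma>0$, they use $\Omega\big(\sqrt{N(\gamma)}\cdot\#\{t:\gamma\le\tau_t\le2\gamma\}\big)$ samples.*

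Appendix B.2 gives a gradient descent path on which this is $\Omega(\sqrt{N_\epsilon}L\Delta/\epsilon)$, whereas $\mathcal C(X)=\mathcal O(N_\epsilon+L\Delta/\epsilon)$.

### 2.5 Optimal Complexity under an Error Bound

We now give a dimension-free class on which AbaTREE is near-optimal among all algorithms. Call $H\subset\mathbb R^d$ an *$M$-product set* if it is isometric to a Euclidean product $H_1\times\dots\times H_m$, where each factor has at most $M$ points and $m$ is arbitrary.

**Assumption 2.** There are an $M$-product set $H$ and $\kappa\ge1$ such that $\mathrm{dist}(x,H)\le\kappa\tau(x)/L$ whenever $f(x)\le f(x_0)$.

This is an error bound in the style of Luo & Tseng (1993). It permits exponentially many saddle points and local minima, as in a sum of double wells. It does not require $f$ to be separable, and the algorithm is not told $H$.

**Theorem 3.** *(a) Under Assumptions 1 and 2, with probability at least $1-\delta$, AbaTREE finds $x$ with $\|\nabla f(x)\|^2\le\epsilon$ using*

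$$\mathcal O\Big(\Lambda^4\big[N_\epsilon+(M\kappa\wedge\sqrt{N_\epsilon})\,L\Delta/\epsilon\big]\Big)$$

*SFO calls.*

*(b) There are numerical constants $c,C>0$ such that the following holds for all $n$, $\sigma$, $M\ge3$, $\kappa\ge C$ and $L\Delta\ge C\epsilon$. Any randomized algorithm that is $\epsilon$-accurate on all instances satisfying Assumptions 1 and 2, in all dimensions, needs a budget of at least*

$$c\big[N_\epsilon+(\kappa\wedge\sqrt{N_\epsilon})\,L\Delta/\epsilon\big]$$

*SFO calls.*

For constant $M$, the two bounds match up to $\Lambda^4$. If $\kappa$ is also constant, the complexity is $\tilde\Theta(N_\epsilon+L\Delta/\epsilon)$. Up to logarithmic factors, this is the cost of the noiseless problem plus that of one accurate gradient.

## 3 Multiscale Batch Size Adaptation for Policy Gradient

Let $J(x)$ be the expected return of the policy with parameter $x$. Let $g(\xi|x)$ be the gradient estimate from a trajectory $\xi\sim p(\cdot|x)$. We assume the following properties, which underlie the policy gradient analysis of Ji et al. (2020).

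- $\nabla J$ is $L$-Lipschitz, and $\sup J-J(x_0)\le\Delta$.
- $g(\xi|x)$ has mean $\nabla J(x)$ and variance at most $\sigma^2<\infty$.
- $g(\xi|x)-\frac{p(\xi|y)}{p(\xi|x)}g(\xi|y)$ has mean $\nabla J(x)-\nabla J(y)$ and second moment at most $Q\|x-y\|^2$.

**Corollary 3.** *Use the negatives of these two estimators in Algorithm 2. Then Theorem 1, Corollary 2 and Theorem 3(a) hold for the number of trajectories, with $f=-J$, $n=\infty$, and $L\vee\sqrt Q$ in place of $L$.*

Indeed, their proofs use only the smoothness of $f$ and the means and variances of fresh samples. The trajectory complexity $\mathcal O(\epsilon^{-3/2})$ of AbaSPIDER-PG thus becomes $\tilde{\mathcal O}(\epsilon^{-1})$ on paths of bounded quadratic variation.

## 4 Conclusion

We showed that the cost of following a descent path with stochastic gradients is its packing complexity, up to logarithmic factors, and that a history-gradient rule attains it online. The resulting bounds are polynomially smaller than the worst-case optimal rate on several classes of objectives. We have not optimized the constants or the factor $\Lambda^4$, and we do not claim that the exponent in Corollary 2(b) is the best possible. The practical performance of AbaTREE remains to be tested.

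# Technical Proofs

## A Proofs for Results in Sections 2.3 and 2.4

### A.1 Useful Lemmas

By Jensen's inequality, $\nabla f$ and $\tau$ are $L$-Lipschitz. The function $N$ is nonincreasing, and $N(\gamma/a)\le a^2N(\gamma)$ for $a\ge1$.

**Lemma 1.** *Every descent path has the following properties.*

*(a) For $t<T$, we have $\frac34\tau_t\le\|v_t\|\le\frac98\tau_t$ and $\frac{23}{32}\tau_t\le\tau_{t+1}\le\frac{41}{32}\tau_t$.*

*(b) For $t<T$, we have $f(x_t)-f(x_{t+1})\ge\tau_t^2/(11L)$.*

*(c) For $s<t$, we have $\|x_s-x_t\|\ge(\tau_s+\tau_t)/(25L)$.*

*(d) $T\le11L\Delta/\epsilon$, $V_1\le4\Delta/\sqrt\epsilon$, and $\sum_{t\le T}\tau_t^2\le13L\Delta$.*

*Proof.* (a) If $\tau_t=\sqrt\epsilon$, then $\|v_t\|\ge\frac34\tau_t$ by definition. Otherwise $\|v_t\|\ge\frac78\tau_t$. The upper bound on $\|v_t\|$ is the triangle inequality. Hence $|\tau_{t+1}-\tau_t|\le\|v_t\|/4\le\frac9{32}\tau_t$.

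(b) By (a), $\|v_t-\nabla f(x_t)\|\le\|v_t\|/6$. Smoothness gives

$$f(x_t)-f(x_{t+1})\ge\frac{\|v_t\|^2}{4L}\Big(1-\frac16-\frac18\Big)\ge\frac{51\tau_t^2}{512L}\ge\frac{\tau_t^2}{11L}.$$

(c) Let $\rho=\|x_s-x_t\|$. Then $\tau_s^2/(11L)\le f(x_s)-f(x_t)\le\tau_s\rho+L\rho^2/2$. Since $\frac1{12}+\frac1{288}<\frac1{11}$, this forces $\tau_s\le12L\rho$. Therefore $\tau_t\le13L\rho$.

(d) Summing (b) gives $\sum_{t<T}\tau_t^2\le11L\Delta$. Now use $\tau_t\ge\sqrt\epsilon$, $\|x_{t+1}-x_t\|\le9\tau_t/(32L)$, and $\tau_T^2\le2L\Delta$. ∎

For a call to $\mathrm{Mean}$ made at accuracy $\gamma$, define its *normalized error* as $2(k_\gamma+1)/\gamma$ times the distance from its output to the true mean. Let $Z$ be the supremum of the normalized errors over the run, with $Z=0$ if there are no calls.

**Lemma 2.** *We have $\mathbb P(Z>1)\le\delta$ and $\mathbb EZ^2\le1+\delta$. At every iteration, $\|v_t-\nabla f(x_t)\|\le(1+Z)\gamma_t/2$.*

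*Proof.* Condition on everything before the $j$-th call, and suppose that it occurs at level $k$. One sample has variance at most $4^k\gamma^2$. For $k<k_\gamma$ this follows from $L\|x-y\|\le Lr_{\gamma,k+1}=2^k\gamma$. For $k=k_\gamma$ we have $N(\gamma)<n$, so $\sigma^2\le N(\gamma)\gamma^2\le4^k\gamma^2$.

Fix $z\ge1$ and put $s=z\gamma/(6(k_\gamma+1))$. Call an average *good* if it is within $s$ of the true mean. By Chebyshev's inequality, each average fails to be good with probability at most $1/(16z^2)$. Since $q_j\ge4$, at least half of them fail with probability at most

$$2^{q_j}(16z^2)^{-q_j/2}=(2z)^{-q_j}\le\frac{\delta}{16j^2z^4}.$$

Otherwise, the ball of radius $2s$ around any good average contains a majority. The selected ball then has radius at most $2s$ and contains a good average. Its center is within $3s$ of the mean, so the normalized error is at most $z$.

A union bound gives $\mathbb P(Z>z)\le\delta z^{-4}$ for $z\ge1$, which implies the first two claims.

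By downward induction on $k$, every $(y,g)\in\mathcal T_{\gamma,k}$ satisfies

$$\|g-\nabla f(y)\|\le\frac{k_\gamma-k+1}{2(k_\gamma+1)}Z\gamma.$$

The pair returned at level $0$ also satisfies $\|\nabla f(y)-\nabla f(x_t)\|\le Lr_{\gamma_t,0}=\gamma_t/2$. This proves the last claim. ∎

**Lemma 3.** *For every real $b\in(0,n]$, there are distributions $P_+$ and $P_-$ on $s\in\mathbb R^n$ with the following properties. Under $P_\pm$, we have $\frac1n\sum_is_i=\pm1$ and $|s_i|\le1\vee\sqrt b$, and $s$ is a constant vector if $b<64$. If the sign is uniformly random, any adaptive procedure that reads at most $b/500$ entries guesses it with probability at most $5/8$.*

*Proof.* If $b<64$, take $s=\pm(1,\dots,1)$. The procedure reads no entry.

Otherwise, choose $\beta\in[b^{-1/2},2b^{-1/2}]$ such that $n(1+\beta)/2$ is an integer. This is possible because $2/n\le b^{-1/2}$, and it gives $\beta\le1/4$. Under $P_\pm$, place $n(1\pm\beta)/2$ entries equal to $1/\beta$ uniformly at random, and set the others to $-1/\beta$.

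Suppose at most $n/4$ entries have been read. The conditional probability that a new entry is positive lies in $[1/6,5/6]$ under both laws, and the two probabilities differ by at most $4\beta/3$. Each new entry thus contributes at most $(4\beta/3)^2/(5/36)\le52/b$ to the Kullback–Leibler divergence. The total divergence is below $1/8$. By Pinsker's inequality, the total variation distance is at most $1/4$. ∎

### A.2 Proof of Theorem 1

We work on the event $Z\le1$ until the last step.

**Accuracy and termination.** We show by induction that

$$\gamma_t\le\theta\tau_t\quad(t\ge0),\qquad\gamma_t\ge\theta\tau_t/7\quad(t\ge1).\tag{3}$$

This holds at $t=0$. If it holds at $t$, Lemma 2 gives $\|v_t-\nabla f(x_t)\|\le\theta\tau_t\le\tau_t/8$.

Suppose first that $\|v_t\|\le\frac34\sqrt\epsilon$. Then $\|\nabla f(x_t)\|\le\frac78\tau_t$, so $\tau_t=\sqrt\epsilon$ and $\gamma_t=\gamma_0$. The algorithm stops, and $\|\nabla f(x_t)\|^2\le\epsilon$.

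Otherwise the step satisfies Definition 1. Lemma 1(a) gives $\frac12\|v_t\|\le\frac9{16}\tau_t\le\tau_{t+1}$, so $\gamma_{t+1}\le\theta\tau_{t+1}$. It also gives

$$\gamma_{t+1}\ge\frac\theta4\|v_t\|\ge\frac{3\theta}{16}\tau_t\ge\frac{6\theta}{41}\tau_{t+1}.$$

This proves (3). Items 1 and 2 now follow from Lemma 1(d).

**Cost of one pair.** We have $k_\gamma+1=\mathcal O(\Lambda)$ for all $\gamma\ge\gamma_0$. At most $\mathcal O(\Lambda(T+1))$ pairs are created, so $q_j=\mathcal O(\Lambda)$ throughout. Creating a pair at level $k$ therefore costs $\mathcal O(\Lambda^34^k)$ calls, apart from the recursion. This includes the exact gradient, which is used only when $n\le4^k$.

Give each pair at level $k$ the *charge* $4^k$. It suffices to show that the total charge is $\mathcal O(\Lambda\,\mathcal C(X))$.

The pairs created at $t=0$ have total charge $\mathcal O(N_\epsilon)$. Since $\tau_T=\sqrt\epsilon$, one large ball around $x_T$ shows that $N_\epsilon\le\mathcal C(X)$.

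**Charge at one radius.** Fix $r>0$, and consider all pairs created at times $t\ge1$ in tables of radius $r$. Scan the iterates in order of increasing $\tau$. Keep an iterate if it is more than $r/2$ from all those kept earlier, and call the resulting set $Y$.

The balls $\mathbb B(y,r/4)$, $y\in Y$, form a packing. Let $b_y$ be their weights. Every iterate $x$ has a representative $\pi(x)\in Y$ with

$$\|x-\pi(x)\|\le r/2,\qquad\tau(\pi(x))\le\tau(x).$$

Two points in the same table are more than $r$ apart, so their representatives differ. Moreover, $r$ and $k$ determine $\gamma$. Hence the pairs represented by a given $y$ have distinct levels $k$.

For any such pair, (3) gives $\gamma\ge\theta\tau(y)/7$. Consequently,

$$4^k=\Big(\frac{2Lr}\gamma\Big)^2\le\Big(\frac{56}\theta\Big)^2\Big(\frac{Lr}{4\tau(y)}\Big)^2,\qquad4^k\le4N(\gamma)\le\Big(\frac{14}\theta\Big)^2N(\tau(y)).$$

Thus $4^k\le(56/\theta)^2b_y$. A sum of distinct powers of four is at most $4/3$ times its largest term. The total charge at radius $r$ is therefore at most

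$$\tfrac43(56/\theta)^2\sum_{y\in Y}b_y=\mathcal O(\mathcal C(X)).$$

**Number of radii.** Every radius has the form $2^{k+a-1}\gamma_0/L$. Here $0\le k=\mathcal O(\Lambda)$, and $1\le2^a\le\sqrt{13L\Delta/\epsilon}$ by (3) and Lemma 1(d). So there are $\mathcal O(\Lambda)$ radii, which proves item 3.

**Bound in expectation.** Whenever the algorithm stops, whatever the value of $Z$, Lemma 2 and the stopping rule give

$$\|\nabla f(x_T)\|\le\Big(\frac34+\frac{1+Z}{16}\Big)\sqrt\epsilon.$$

Minkowski's inequality and $\mathbb EZ^2\le5/4$ bound the second moment of the right side by $4\epsilon/5$. ∎

### A.3 Proof of Corollary 1

Let $x_{\mathcal A}$ be the output that $\mathcal A$ would give if run to completion. The squared gradient norm at the returned point is at most

$$\|\nabla f(x_T)\|^2I_{(T<\infty)}+\|\nabla f(x_{\mathcal A})\|^2,$$

whose expectation is at most $\epsilon$. On the event of Theorem 1, AbaTREE is not abandoned. Both cost bounds follow from the alternation. ∎

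### A.4 Proof of Corollary 2

Take any packing and order its centers by time. The last ball has weight at most $N_\epsilon$. Every other ball satisfies $r_j\le\|y_{j+1}-y_j\|$, and the sums below run over these balls.

(a) The $j$-th weight is at most

$$\min\{L^2r_j^2/\epsilon,\ N_\epsilon\}\le N_\epsilon^{1-p/2}(Lr_j/\sqrt\epsilon)^p,$$

and $\sum_jr_j^p\le V_p^p$. For $p=1$, apply Lemma 1(d).

(b) The balls are disjoint and lie in $\mathbb B(x_0,2D)$. Comparing volumes gives $\sum_jr_j^d\le(2D)^d$. By Hölder's inequality,

$$\sum_jr_j^2\le\Big(\sum_jr_j\Big)^{\frac{d-2}{d-1}}\Big(\sum_jr_j^d\Big)^{\frac1{d-1}}.$$

Finally, $\sum_jr_j\le V_1\le4\Delta/\sqrt\epsilon$. ∎

**Keeping only the latest pair.** Lemma 2 and the accuracy argument are unaffected by this change. Consecutive points entered in $\mathcal T_{\gamma,k}$ are more than $r_{\gamma,k}$ apart, so there are at most $1+(V_p/r_{\gamma,k})^p$ of them. Their total charge is at most

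$$4^k+(4N(\gamma))^{1-p/2}(2LV_p/\gamma)^p.$$

The first term is geometric in $k$, and the second decreases geometrically in $\gamma$. The sum over all $\mathcal O(\Lambda^2)$ tables is therefore $\mathcal O(\Lambda)$ times the bound in (a).

### A.5 Proof of Theorem 2

**Choice of packing.** There is a packing with weights $b_j\ge1/625$ and $\sum_jb_j\ge\mathcal C(X)/2$. To see this, discard the balls of weight below $1/625$ from an optimal packing. If this loses more than half the total, then $(T+1)/625\ge\mathcal C(X)/2$. In that case use the balls $\mathbb B(x_t,\tau_t/(25L))$, which are disjoint by Lemma 1(c).

Shrink the radii so that $r_j=\sqrt{b_j}\,\tau(y_j)/L$. If some $y'\in X\cap\mathbb B(y_j,r_j/2)$ has $\tau(y')<\tau(y_j)/2$, replace the ball by $\mathbb B(y',\sqrt{b_j}\,\tau(y')/L)$. The new ball lies inside the old one. It has the same weight, because $N$ is nonincreasing. Since $X$ is finite, this process ends. With $\rho_j=r_j/2$, we then have

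$$\tau(x)\ge\tau(y_j)/2\qquad\text{for all }x\in X\cap\mathbb B(y_j,\rho_j).\tag{4}$$

**Construction.** Let $h(z)=z_1(1-\|z\|^2)_+^2$. For $a=\|z\|^2<1$,

$$\nabla h=(1-a)\big[(1-a)I-4zz^\top\big]e_1,\qquad\nabla^2h=-4(1-a)(e_1z^\top+ze_1^\top+z_1I)+8z_1zz^\top.$$

Hence $\nabla h(0)=e_1$ and $\|\nabla h\|\le1$. Also $\|\nabla^2h\|\le12a^{1/2}-4a^{3/2}\le8$, so $\nabla h$ is $8$-Lipschitz on $\mathbb R^d$.

Independently for each $j$, draw a uniform sign and a vector $(s_{ij})_{i\le n}$ from Lemma 3 with $b=b_j$. Set

$$\tilde f_i(x)=f(x)+2\theta\sum_js_{ij}\,\tau(y_j)\rho_j\,h\Big(\frac{x-y_j}{\rho_j}\Big).$$

The added terms have disjoint supports. The gradient of the $j$-th has Lipschitz constant at most $32\theta L|s_{ij}|/\sqrt{b_j}\le800\theta L=L/2$.

The variance in the $j$-th ball is zero if $b_j<64$. Otherwise $1<b_j\le N(\tau(y_j))$, so the variance is at most $4\theta^2b_j\tau(y_j)^2\le\sigma^2$. This proves item 1.

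In $\mathbb B(y_j,\rho_j)$ we have $\|\nabla\tilde f-\nabla f\|\le2\theta\tau(y_j)$. Item 2 follows from (4).

**Number of calls.** We have $\nabla\tilde f(y_j)=\nabla f(y_j)\pm2\theta\tau(y_j)e_1$ and $\theta\tilde\tau(y_j)<2\theta\tau(y_j)$. An accurate $v(y_j)$ therefore reveals the $j$-th sign.

Let $Q_j$ count the calls made in the $j$-th ball. Each reads one entry of $(s_{ij})_i$, and the other calls do not depend on that vector. Simulate the algorithm, drawing all other vectors internally, and abort it before $Q_j$ exceeds $b_j/500$. Lemma 3 gives

$$\tfrac34-\mathbb P(Q_j>b_j/500)\le\tfrac58.$$

Thus $\mathbb EQ_j\ge b_j/4000$. Summing over $j$ proves item 3. ∎

### A.6 Proof of Proposition 1

Consider an epoch that contains $k\ge1$ times $t_1<\dots<t_k$ with $\tau_t\in[\gamma,2\gamma]$. Its first batch satisfies $N_s\ge N(2\gamma)\ge N(\gamma)/4$.

For SPIDER, the steps leaving $x_{t_1},\dots,x_{t_{k-1}}$ have length at least $3\gamma/(16L)$. The variance bound at $t_k$ gives $\sum_{j<k}1/B_{t_j+1}=\mathcal O(1)$. By the Cauchy–Schwarz inequality, $\sum_{j<k}B_{t_j+1}=\Omega((k-1)^2)$.

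For SVRG and $j\ge2$, the distance $\rho=\|x_{t_j}-x_{t_0}\|$ is at most $2\gamma\sqrt{B_{t_j}}/L$. Lemma 1(b) and smoothness give

$$\frac{(j-1)\gamma^2}{11L}\le f(x_{t_0})-f(x_{t_j})\le2\gamma\rho+\frac{L\rho^2}2\le\frac{6\gamma^2B_{t_j}}L.$$

So these mini-batches also total $\Omega((k-1)^2)$.

In both cases the epoch costs $\Omega(N(\gamma)+(k-1)^2)=\Omega(k\sqrt{N(\gamma)})$. Summing over epochs completes the proof. ∎

## B Proofs for Results in Section 2.5

### B.1 Proof of Theorem 3(a)

By Theorem 1 and Corollary 2(a), it suffices to prove that $V_2^2=\mathcal O(M\kappa\Delta/L)$ on every descent path.

Every sequence $z_0,\dots,z_k$ in $H$ satisfies

$$\|z_0-z_k\|^2\le M\sum_{i<k}\|z_i-z_{i+1}\|^2.\tag{5}$$

Indeed, project the sequence onto one factor and erase its loops. Fewer than $M$ of the original steps remain. Apply the Cauchy–Schwarz inequality and sum over the factors.

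Each step of the path has length at most $\tau_t/L$. If $T<\kappa$, Lemma 1(d) gives $V_2^2\le V_1^2\le13\kappa\Delta/L$.

Otherwise, split $\{0,\dots,T\}$ into consecutive blocks $I_a$ with $\kappa\le|I_a|\le4\kappa$. Let $\ell_a=\sum_{t\in I_a}\tau_t/L$. Then $\sum_a\ell_a^2\le52\kappa\Delta/L$.

By Assumption 2, the iterate with the smallest $\tau$ in block $a$ lies within $\ell_a$ of some $z_a\in H$. All iterates of that block, and the first iterate of the next block, thus lie within $2\ell_a$ of $z_a$. It follows that $\|z_a-z_{a+1}\|\le2(\ell_a+\ell_{a+1})$.

Now take any increasing sequence of times. The increments inside block $a$ have total length at most $\ell_a$, so their squares sum to at most $\ell_a^2$. By (5), an increment from block $a$ to block $a'>a$ has squared length at most

$$12\ell_a^2+12\ell_{a'}^2+3\|z_a-z_{a'}\|^2\le36M\sum_{c=a}^{a'-1}(\ell_c^2+\ell_{c+1}^2).$$

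The ranges $[a,a')$ of different increments are disjoint. Hence $V_2^2\le73M\sum_a\ell_a^2=\mathcal O(M\kappa\Delta/L)$. ∎

### B.2 Proof of Theorem 3(b)

We take $x_0=0$ and prove the two terms separately.

**The term $N_\epsilon$.** Let $d=1$ and $f_i(x)=\frac L2x^2-2\sqrt\epsilon\,s_ix$, with $s$ drawn from Lemma 3 for $b=N_\epsilon/4$. The initial gap is $2\epsilon/L$. The variance is zero if $b<64$, and at most $\epsilon N_\epsilon\le\sigma^2$ otherwise. Assumption 2 holds with $H$ consisting of the minimizer.

With at most $N_\epsilon/2000$ calls, the output fails to have the sign of the minimizer with probability at least $3/8$. In that case $|f'|^2\ge4\epsilon$, so the algorithm is not $\epsilon$-accurate.

**A chain with an error bound.** Let $S(u)=3u^2-2u^3$ on $[0,1]$, extended by $0$ to the left and by $1$ to the right. Define

$$\Psi(u)=S(u-\tfrac52),\qquad\Phi(u)=\int_{-\infty}^u(2-|w-1|)_+\,dw,\qquad W'(u)=\begin{cases}u,&u\le1,\\2-u,&1\le u\le3,\\u-4,&u\ge3,\end{cases}$$

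with $W(0)=0$. Then $W\ge0$ and $0\le\Phi\le4$. For $u\in\mathbb R^m$, with the convention $u_0=4$, let

$$F(u)=\sum_{j=1}^m\big[W(u_j)-\Psi(u_{j-1})\Phi(u_j)\big].$$

Its partial derivatives are

$$\partial_jF=W'(u_j)-\Psi(u_{j-1})\Phi'(u_j)-\Psi'(u_j)\Phi(u_{j+1}),\tag{6}$$

where the last term is absent for $j=m$. Note that $W'-\Phi'$ equals $-1$ on $[-1,3]$ and is at most $-\frac12$ on $(-\infty,\frac72]$. Applying (6) at the first $j$ with $u_j\le\frac72$ shows that

$$\|\nabla F(u)\|\ge\tfrac12\qquad\text{whenever }u_m\le\tfrac72.\tag{7}$$

Next let $d_j=\mathrm{dist}(u_j,\{0,2,4\})=|W'(u_j)|$ and $E=[\frac52,\frac72]$. There are three cases.

- If $u_j\in E$, all terms in (6) are nonpositive, so $|\partial_jF|\ge d_j\ge\frac12$.
- If $u_j\notin E$ and $\Psi(u_{j-1})\Phi'(u_j)=0$, then $|\partial_jF|=d_j$.
- Otherwise $u_j\in(-1,3)\setminus E$ and $d_j\le1$. Either $\Psi(u_{j-1})=1$ and $|\partial_jF|=1$, or $j\ge2$, $u_{j-1}\in E$ and $|\partial_{j-1}F|\ge\frac12$.

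Summing over $j$ gives

$$\mathrm{dist}(u,\{0,2,4\}^m)^2\le5\|\nabla F(u)\|^2.\tag{8}$$

**Embedding in high dimension.** Put $G(u)=F(u)-\frac12\|u\|^2$. Then $G(0)=-\frac12$ and $|\partial_jG|\le12$. The gradient of $G$ is $\mathcal O(1)$-Lipschitz, since each partial derivative is an $\mathcal O(1)$-Lipschitz function of three adjacent coordinates.

Let $U\in\mathbb R^{d\times m}$ have orthonormal columns $U_1,\dots,U_m$. Set $R=100\sqrt m$, $\chi(x)=S(2-\|x\|/R)$, and

$$\hat F(x)=\tfrac12\|x\|^2+\chi(x)G(U^\top x).$$

On the support of $\chi$ we have $|G|\le25\sqrt mR$. Also $\|\nabla\chi\|\le3/(2R)$, and $\nabla\chi$ is $\mathcal O(R^{-2})$-Lipschitz. By the product rule, $\nabla\hat F$ is $\mathcal O(1)$-Lipschitz and $\|\nabla\hat F(x)-x\|\le50\sqrt m=R/2$.

For $\|x\|\ge R$, this gives $\|\nabla\hat F(x)\|\ge\|x\|/2$. For $\|x\|<R$, we have $\hat F(x)=F(U^\top x)+\frac12\|x-UU^\top x\|^2$. Together with (7) and (8), we obtain

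$$\mathrm{dist}(x,U\{0,2,4\}^m)\le3\|\nabla\hat F(x)\|\qquad\text{for all }x,\tag{9}$$

$$\|\nabla\hat F(x)\|\ge\tfrac12\qquad\text{if }\|x\|\ge R\text{ or }\langle U_m,x\rangle\le\tfrac72.\tag{10}$$

At each point, $\hat F(x)$ is a convex combination of $\frac12\|x\|^2$ and $F(U^\top x)+\frac12\|x-UU^\top x\|^2$. Hence $\hat F(0)-\inf\hat F\le4m$.

**Components.** For an integer $1\le b\le n$, partition the indices into $b$ groups, each of size at least $n/(2b)$. Choose groups $A_1,\dots,A_m$, with repetition allowed, and put $s_{ij}=nI_{(i\in A_j)}/|A_j|$. Define

$$g_j(u)=\Psi(u_{j-1})\Phi(u_j)\,S\Big(1-\sum_{k\ge j}(u_k-1)_+^2\Big),\qquad\hat F_i(x)=\hat F(x)-\chi(x)\sum_{j=1}^m(s_{ij}-1)g_j(U^\top x).$$

The average of the $\hat F_i$ is $\hat F$.

Each of the three factors of $g_j$ is bounded and has a bounded, Lipschitz gradient, with numerical constants. For the third factor, note that it varies only where the inner sum is at most $1$, and there the gradient of that sum has norm at most $2$.

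On the support of $g_j$ we have $u_{j-1}\ge\frac52$ and $u_k\le2$ for all $k\ge j$. These supports are therefore disjoint, and at any two points at most two of the $g_j$ are active. Also $\frac1n\sum_i(s_{ij}-1)^2\le2b$. Thus, for a numerical constant $C_1\ge1$, the components have mean-squared smoothness constant at most $C_1\sqrt b$ and variance at most $C_1^2b$. The variance is zero if $b=1$.

**Scaling.** Take $C=4C_1$ and set

$$b=1\vee\Big\lfloor\frac{\kappa^2\wedge N_\epsilon}{16C_1^2}\Big\rfloor,\qquad\lambda=\frac{4C_1\sqrt{b\epsilon}}L,\qquad m=\Big\lfloor\frac{L\Delta}{64C_1\sqrt b\,\epsilon}\Big\rfloor.$$

Then $\sqrt b=\Theta(\kappa\wedge\sqrt{N_\epsilon})$. If $m=0$, then $\sqrt b\,L\Delta/\epsilon=\mathcal O(N_\epsilon)$, and the first part of the proof suffices. So assume $m\ge1$, and let $f_i(x)=4\sqrt\epsilon\,\lambda\hat F_i(x/\lambda)$.

This instance has mean-squared smoothness constant at most $L$ and gap at most $16\sqrt\epsilon\lambda m\le\Delta$. Its variance is zero if $b=1$, and at most $16C_1^2b\epsilon\le\sigma^2$ otherwise. By (9), it satisfies Assumption 2 with the $3$-product set $\lambda U\{0,2,4\}^m$ and constant $3C_1\sqrt b\le\kappa$.

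Since $mb=\Omega(\sqrt b\,L\Delta/\epsilon)$, it remains to show that $mb/16$ calls are insufficient.

**Simulation.** Draw $U$ uniformly, and draw the groups $A_j$ independently and uniformly. Fix the algorithm's random seed and work in the unscaled coordinates.

We define a simulated oracle with a counter $\ell$, initially $0$. On a call $(i,x)$, it first increases $\ell$ by one if $\ell<m$ and $i\in A_{\ell+1}$. It then answers with $\hat F_i$, after replacing $U_k$ and $s_{ik}$ by zero for all $k>\ell$.

Call a query or output point $x$ *harmless* if $\|x\|>2R$, or if $|\langle U_k,x\rangle|<1$ for all $k>\ell$. Here $\ell$ is the counter at the moment when $x$ is chosen.

At a harmless query, the simulated and true answers agree. For $\|x\|>2R$, both functions equal $\frac12\|x\|^2$ near $x$. In the other case, $W(u_k)-u_k^2/2$, $\Psi(u_k)$ and $(u_k-1)_+$ vanish near $x$ for all $k>\ell$. The only term that involves $U_k$ or $s_{ik}$ with $k>\ell$ is then

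$$-\chi(x)\,s_{i,\ell+1}\Psi(u_\ell)\Phi(u_{\ell+1}).$$

It vanishes unless $i\in A_{\ell+1}$, and in that case the simulated oracle includes it.

In the simulation, the event that the counter equals $\ell$ at a given time is determined by the groups and $U_1,\dots,U_\ell$. On that event, so is the next point. Conditionally on these data, each later column is uniform on the unit sphere of the orthogonal complement of $U_1,\dots,U_\ell$. By Chebyshev's inequality, the point fails to be harmless with probability at most $4R^2m/(d-m)$. For large $d$, all queries and the output are therefore harmless with probability at least $9/10$.

**Progress of the counter.** When the counter first equals $j-1$, the group $A_j$ is uniform and independent of the past. The answers do not depend on $A_j$ until an index in it is called. Say that stage $j$ is *short* if this happens within the next $b/2$ calls. Each stage is short with probability at most $1/2$.

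If the counter reaches $m$ within $mb/16$ calls, at least $7m/8$ stages are short. By Markov's inequality, this has probability at most $4/7$.

Hence, with probability at least $\frac37-\frac1{10}>\frac14$, the true and simulated runs coincide, the final counter is below $m$, and the output is harmless. By (10), the output then has $\|\nabla f\|^2\ge4\epsilon$. Averaging over the seed shows that $\mathbb E\|\nabla f\|^2>\epsilon$ on some instance. ∎

**The example following Proposition 1.** Take the objective above with $b=1$ and $L\Delta\ge64C_1\epsilon$, for any $n$ and $\sigma$. It satisfies Assumption 2 with numerical constants, so $\mathcal C(X)=\mathcal O(N_\epsilon+L\Delta/\epsilon)$ by Appendix B.1.

Exact gradient descent from $0$ has $x_t\in\mathrm{span}(U_1,\dots,U_t)$ for $t\le m$. By (10), it produces a descent path with $m=\Omega(L\Delta/\epsilon)$ steps. Since $\sum_t\tau_t^2\le13L\Delta$, a constant fraction of the iterates have $\tau_t$ in one window $[\gamma,2\gamma]$ with $\gamma=\Theta(\sqrt\epsilon)$. Proposition 1 then gives $\Omega(\sqrt{N_\epsilon}L\Delta/\epsilon)$.
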